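# Sample Complexity of Misspecified Bézier Simplex Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bézier simplex fitting reconstructs the Pareto set of an $M$-objective problem from sampled solutions. Its risk was analyzed under the assumption that the true surface is itself a Bézier simplex of the fitted degree $D$. We remove this assumption. For all $M,D\ge2$ and $K\ge3$, the number of samples needed to come within a factor $K$ of the best uniform approximation is
$$\binom{M+k-1}{k}^{\Theta(1)},\qquad k=\Big\lceil D+\frac{D^3}{\log^2K}\Big\rceil .$$
A constant factor thus costs $M^{\Theta(D^3)}$ samples when $M$ is large, although the model has at most $M^D$ control points. The lower bound covers all adaptive randomized methods, and an explicit linear method that samples a skeleton attains the upper bound. We also determine the instability of the equispaced lattice jointly in its order, the degree and the dimension, which extends the Coppersmith–Rivlin theorem to all simplices. Finally, we consider quadratic problems with many objectives and condition number $\kappa$. Recovering their Pareto sets to accuracy $\varepsilon$ takes $M^{\Theta(\kappa\log(1/\varepsilon))}$ inexact solves.

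## 1 Introduction

Suppose that strongly convex functions $f_1,\dots,f_M:\mathbb R^L\to\mathbb R$ are to be minimized simultaneously. Their *Pareto set* consists of the points at which no objective can be improved without worsening another. It is the image of the continuous *solution map*
$$x^*(t)=\arg\min_y\sum_{i=1}^M t_if_i(y),\qquad t_i\ge0,\quad \sum_it_i=1 .$$
This map takes each face of the weight simplex onto the Pareto set of the corresponding subproblem [11, 16].

Kobayashi et al. [14] proposed to describe such surfaces by Bézier simplices, so that small samples would suffice even with many objectives. Their *all-at-once fitting* samples the whole simplex. Their *inductive skeleton fitting* samples only faces with at most $D$ vertices. Tanaka, Sannai, Kobayashi and Hamada [21] computed the asymptotic risks of both methods when the truth belongs to the model. They left open the case where it does not. In that case their group lasso experiment favored all-at-once fitting at a degree for which the well-specified theory favors skeleton fitting.

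The open case is the usual one, since even quadratic objectives generally have a non-polynomial solution map. Its difficulty is that a polynomial can be small on the sample and large elsewhere.

On an interval, Coppersmith and Rivlin [8] showed that a polynomial of degree $D$ bounded on $n+1$ equispaced points can grow by the factor $e^{\Theta(D^2/n)}$. In fixed dimension, Dai and Prymak [9] control the uniform norm with $C_MD^{M-1}$ points. The general bound of Kashin, Konyagin and Temlyakov [13] is exponential in the number of control points. Dimension-free estimates with constants at least exponential in $D$ are known for simplex lattices [5, 10] and for product sets [3].

The closest ideas come from quantum query complexity. Zhandry's small-range argument [22] applies to bounded polynomials, and implicitly shows that lattices of order $D^3$ suffice for a constant factor. The same exponents as in our $k$ occur for the collision problem on Boolean inputs [1, 19]. Our test polynomials are modeled on the collision algorithm of Brassard, Høyer and Tapp [6]. To our knowledge, neither the smallest sample size over all designs nor the growth factor of the lattice was known jointly in degree and dimension.

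This paper makes four contributions.

- We determine the sample complexity of misspecified fitting up to an absolute power, for all $M$, $D$ and $K$ (Theorem 1). An explicit method attains it (Theorem 2).
- We determine the growth factor of the lattice in every dimension, up to absolute constants in the exponent. Stability begins at order $D^2\min\{M^{1/3},D\}$ (Theorem 3).
- We show that, for large $M$, using $n$ objectives at a time amplifies the misspecification by $\exp\Theta(\sqrt{D^3/n})$ in the $\ell_2$-risk of [21] (Theorem 4).
- We give matching bounds on the number of inexact solves needed to recover a quadratic Pareto set (Theorem 5).

Section 2 sets up the problem, and Section 3 states the general results. Section 4 turns to optimization problems, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Problem definition

Let $M\ge2$, and let $\Delta\subset\mathbb R^M$ be the standard simplex, with vertices $e_1,\dots,e_M$. The *skeleton* $\Delta^{(n-1)}$ is the set of points of $\Delta$ with at most $n$ nonzero coordinates. Put
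$$\mathbb N_n^M=\{d\in\mathbb N^M:|d|=n\},\qquad \Gamma_n=\{d/n:d\in\mathbb N^M_n\},$$
where $|d|=\sum_i d_i$. We call $\Gamma_n$ the *lattice of order $n$*. It lies in $\Delta^{(n-1)}$ and has $\binom{M+n-1}{n}$ points. Every element of $\mathbb N^M_{jn}$ is a sum of $j$ elements of $\mathbb N^M_n$, so
$$|\Gamma_{jn}|\le|\Gamma_n|^j. \tag{1}$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Bézier simplex and its fitting methods

A *Bézier simplex of degree $D$* is a map
$$b(t)=\sum_{d\in\mathbb N_D^M}\binom Dd t^d p_d$$
with control points $p_d\in\mathbb R^L$. Its coordinates range over the space $\mathcal P_D$ of polynomials of degree at most $D$ on $\Delta$. This space has dimension $|\Gamma_D|$.

A *fitting method with $N$ samples* chooses $t_1,\dots,t_N\in\Delta$, observes an unknown continuous map $x:\Delta\to\mathbb R^L$ at these points, and returns a map $\hat x$. The choices may be randomized and may depend measurably on earlier observations. The output need not be a polynomial.

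### 2.2 The risk under misspecification

Write $\|x\|_S=\sup_{t\in S}\|x(t)\|$, with the Euclidean norm on $\mathbb R^L$. The *misspecification* of $x$ is
$$E_D(x)=\inf_b\|x-b\|_\Delta,$$
where $b$ ranges over Bézier simplices of degree $D$. A method is *$K$-robust* if, for every continuous $x$ observed exactly,
$$\|x-\hat x\|_\Delta\le K\,E_D(x)\quad\text{with probability at least }2/3 .$$
Let $N(M,D,K)$ be the least sample size of a $K$-robust method. We suppress $L$, because our upper bounds hold for every $L$ and our lower bounds use only one coordinate.

We also use the $\ell_2$-risk of [21],
$$R=\mathbb E\,\mathbb E_{t\sim U(\Delta)}\|x(t)-\hat x(t)\|^2 .$$
Here the observations may carry independent $N(0,\sigma^2I)$ noise.

## 3 Sample complexity of Bézier simplex fitting

Our main result says that the sample size is governed by the lattice of an order $k$ that can be much larger than the degree.

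**Theorem 1.** *Let $M,D\ge2$, $K\ge3$ and $k=\lceil D+D^3/\log^2K\rceil$. Then*
$$|\Gamma_k|^{c}\le N(M,D,K)\le|\Gamma_{4k}|\le|\Gamma_k|^4 .$$

The proof is in Appendix C. For large $M$, a sample size polynomial in the number of control points therefore forces $K$ to be exponential in $D$. Table 1 shows the case of a constant $K$.

*Table 1: Orders of magnitude for a fixed, sufficiently large $K$.*

| $M$ | $\log\lvert\Gamma_D\rvert$ | $\log N(M,D,K)$ | Least stable lattice order |
|---|---|---|---|
| $2$ | $\log D$ | $\log D$ | $D^2$ |
| $D$ | $D$ | $D\log D$ | $D^{7/3}$ |
| $D^2$ | $D\log D$ | $D^2\log D$ | $D^{8/3}$ |
| $D^3$ | $D\log D$ | $D^3$ | $D^3$ |
| $\ge D^4$ | $D\log M$ | $D^3\log M$ | $D^3$ |

### 3.1 Urn fitting

The upper bound comes from a signed combination of $D$ Pólya urn averages. We call this method *urn fitting*.

**Theorem 2.** *Let $n\ge D\ge1$. There are explicit polynomials $\ell_d\in\mathcal P_n$, $d\in\mathbb N_n^M$, such that the operator $Fx(t)=\sum_d\ell_d(t)\,x(d/n)$ has the following properties.*

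1. *$Fb=b$ for every Bézier simplex $b$ of degree $D$.*
2. *On each face of $\Delta$, $Fx$ depends only on the samples in that face.*
3. *For every $M$ and every $t\in\Delta$,*
$$\sum_d|\ell_d(t)|\le K_{D,n}:=\cosh\Big(2\sum_{j=1}^{D-1}\operatorname{artanh}\sqrt{j/n}\Big)\le\cosh\Big(2\sqrt{D^3/n}\Big).$$

The proof is in Appendix A. Applying $F$ to $x-b$ gives
$$\|x-Fx\|_\Delta\le(1+K_{D,n})E_D(x). \tag{2}$$
If $r$ noisy observations are averaged at each lattice point, the bias–variance decomposition gives
$$R\le(1+K_{D,n})^2E_D(x)^2+K_{D,n}^2\,\sigma^2L/r. \tag{3}$$
The output is a Bézier simplex of degree $n$. If degree $D$ is required, one can minimize $\|x-b\|_{\Gamma_n}$ instead. By properties 1 and 3, the error is then at most $(1+2K_{D,n})E_D(x)$.

### 3.2 Lattice fitting in every dimension

For $n\ge D$, define
$$\Lambda(M,D,n)=\max\{\|p\|_\Delta:\ p\in\mathcal P_D,\ \|p\|_{\Gamma_n}\le1\}.$$
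The best robustness factor of a method confined to $\Gamma_n$ lies between $\Lambda-1$ and $\Lambda+1$. For the upper bound, the Hahn–Banach theorem gives, at each $t$, weights of $\ell_1$-norm at most $\Lambda$ that reproduce $\mathcal P_D$. For the lower bound, take an extremal $p$ and note that $\operatorname{sign}(p)(|p|-1)_+$ cannot be told from zero on $\Gamma_n$.

**Theorem 3.** *For all $M\ge2$ and $n\ge D\ge2$,*
$$ce^{c\Phi}\le\Lambda(M,D,n)\le Ce^{C\Phi},\qquad \Phi=\frac{D^2}{n}+\Big(\frac{D^6\min\{M,n\}}{n^3}\Big)^{1/4}.$$

The proof is in Appendix D. The case $M=2$ is due to Coppersmith and Rivlin [8]. Their rate persists while $M\le D^2/n$. The exponent then grows like $M^{1/4}$ and saturates at $M=n$.

### 3.3 All-at-once vs skeleton fitting

As the sample size grows, all-at-once least squares converges almost surely to the $L^2$ projection of $x$ onto the model. The squared $L^2$ error of this projection is at most $E_D(x)^2$. Methods confined to a low skeleton have no comparable guarantee.

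**Theorem 4.** *Let $n\ge D\ge2$, $M\ge32n$ and $\varepsilon>0$. Consider any method whose samples, however many, lie in $\Delta^{(n-1)}$. There is a smooth $x$ with $E_D(x)\le\varepsilon$ for which*
$$\sqrt R\ge\Big(ce^{c\sqrt{D^3/n}}-1\Big)\varepsilon .$$

The proof is in Appendix E. By (3), the exponent is optimal up to a constant. Inductive skeleton fitting has $n=D$, so it can amplify misspecification exponentially in $D$ under every subsample ratio. Bounded amplification requires subproblems with about $D^3$ objectives, and that many suffice.

## 4 Examples

### 4.1 Synthetic instances

The hard targets above occur as solution maps of well-conditioned problems.

**Proposition 1.** *Let $g\in C^\infty(\mathbb R^M)$. For every sufficiently small $\varepsilon>0$, there are smooth $f_1,\dots,f_M$ on $\mathbb R^{M+1}$ with $\frac12I\preceq\nabla^2f_i\preceq\frac32I$ and $x^*(t)=(t,\varepsilon g(t))$.*

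The proof is in Appendix E. The targets used for Theorems 1 and 4 are smooth and can be rescaled freely. Both lower bounds therefore persist for solution maps of strongly convex problems, with $\varepsilon$ small in Theorem 4.

### 4.2 Multi-objective optimization instances

Consider quadratic objectives
$$f_i(y)=\tfrac12y^\top A_iy-\beta_i^\top y,\qquad I\preceq A_i\preceq\kappa I,\quad\|\beta_i\|\le1 .$$
Up to scaling and additive constants, both applications in [21] have this form. Given $t$, a solver returns $x^*(t)$ with an arbitrary error of norm at most $\varepsilon^2$. Let $N_Q(M,\kappa,\varepsilon)$ be the least number of calls that guarantees $\|x^*-\hat x\|_\Delta\le\varepsilon$ with probability at least $2/3$, in every dimension $L$.

**Theorem 5.** *Let $\kappa\ge2$, $0<\varepsilon\le c/\kappa$, $k=\lceil\kappa\log(1/\varepsilon)\rceil$ and $M\ge Ck$. Then*
$$(M/k)^{ck}\le N_Q(M,\kappa,\varepsilon)\le(M/k)^{Ck}.$$
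*The upper bound is attained by a linear method that returns a Bézier simplex and solves only subproblems with at most $Ck$ objectives.*

The proof is in Appendix F. At fixed accuracy and conditioning, the cost is polynomial in $M$, and skeleton sampling is optimal up to a power. Chebyshev iteration shows that degree $O(\sqrt\kappa\log(1/\varepsilon))$ suffices to *represent* $x^*$ to accuracy $\varepsilon$. By Theorem 5, this square-root saving is not available for *learning* $x^*$.

## 5 Conclusion

Under misspecification, the number of control points no longer measures the cost of Bézier simplex fitting. Skeleton sampling remains optimal up to a power, provided that the faces have about $D+D^3/\log^2K$ vertices.

We have not determined the absolute constants in the exponents. Theorem 1 concerns uniform error and gives no lower bound for the $\ell_2$-risk of unrestricted designs. The lower bound of Theorem 5 uses $L=2^M$ and worst-case solver errors, so it leaves open the cases of small $L$ and of exact solvers.

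## Appendix A. Proof of Theorem 2

We combine Stancu's urn operators [20] with the classical Chebyshev rational functions [4]. For $\alpha\ge0$, put $y^{[j]}=y(y+\alpha)\cdots(y+(j-1)\alpha)$ and
$$U_\alpha x(t)=\sum_{d\in\mathbb N_n^M}\binom nd\frac{\prod_it_i^{[d_i]}}{1^{[n]}}\,x(d/n).$$
The weights are nonnegative and sum to one by Vandermonde's identity. They vanish when $t_i=0<d_i$ for some $i$. The operator $U_0$ is the Bernstein operator $B_n$, and the limit as $\alpha\to\infty$ is $U_\infty x(t)=\sum_it_ix(e_i)$. For $D=1$ take $F=U_0$. From now on let $D\ge2$.

**Dependence on $\alpha$.** Write $(y)_j=y(y-1)\cdots(y-j+1)$. The polynomials
$$\varphi_\nu(t)=\frac{\prod_i(nt_i)_{\nu_i}}{(n)_{|\nu|}},\qquad|\nu|\le D,$$
span $\mathcal P_D$. We have $\binom nd\varphi_\nu(d/n)=\binom{n-|\nu|}{d-\nu}$, read as zero unless $d\ge\nu$. Also $t_i^{[d_i]}=t_i^{[\nu_i]}(t_i+\nu_i\alpha)^{[d_i-\nu_i]}$. Vandermonde's identity therefore gives
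$$U_\alpha\varphi_\nu(t)=\frac{\prod_it_i^{[\nu_i]}}{1^{[|\nu|]}}.$$
As a function of $\alpha$, the right side lies in
$$\mathcal R=\Big\{P(\alpha)\Big/\prod_{j=1}^{D-1}(1+j\alpha):\ \deg P\le D-1\Big\},$$
and its value at $\alpha=-1/n$ is $\varphi_\nu(t)$. By linearity, for each $p\in\mathcal P_D$, the function $\alpha\mapsto U_\alpha p(t)$ belongs to $\mathcal R$ and continues to the value $p(t)$ at $-1/n$.

**Extrapolation.** The function $\theta(\alpha)=2\sum_{j=1}^{D-1}\arctan\sqrt{j\alpha}$ increases from $0$ to $(D-1)\pi$. Define $0=\alpha_0<\dots<\alpha_{D-1}=\infty$ by $\theta(\alpha_l)=l\pi$.

In the variable $z=\alpha/(1+\alpha)$, the elements of $\mathcal R$ are polynomials of degree at most $D-1$ divided by $Q(z)=\prod_{j=1}^{D-1}(1+(j-1)z)$. The nodes become $0=z_0<\dots<z_{D-1}=1$, and $-1/n$ becomes $z_*=-1/(n-1)$. Since $n\ge D$, the polynomial $Q$ is positive on $[z_*,1]$. Lagrange interpolation gives
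$$G(-1/n)=\sum_l\omega_lG(\alpha_l)\quad(G\in\mathcal R),\qquad \omega_l=\frac{Q(z_l)}{Q(z_*)}\prod_{j\ne l}\frac{z_*-z_j}{z_l-z_j}.$$
The sign of $\omega_l$ is $(-1)^l$. Put $F=\sum_l\omega_lU_{\alpha_l}$. Properties 1 and 2 follow, and $\sum_d|\ell_d(t)|\le\sum_l|\omega_l|$.

The function
$$G(\alpha)=\cos\theta(\alpha)=\frac{\prod_j(1+\mathrm i\sqrt{j\alpha})^2+\prod_j(1-\mathrm i\sqrt{j\alpha})^2}{2\prod_j(1+j\alpha)}$$
belongs to $\mathcal R$ and satisfies $G(\alpha_l)=(-1)^l$. Hence $\sum_l|\omega_l|=G(-1/n)=K_{D,n}$. Finally, convexity of $\operatorname{artanh}$ gives
$$\sum_{j=1}^{D-1}\operatorname{artanh}\sqrt{j/n}\le\sqrt{D/n}\sum_{j=1}^{D-1}\operatorname{artanh}\sqrt{j/D}\le\sqrt{D^3/n}\int_0^1\operatorname{artanh}\sqrt y\,dy=\sqrt{D^3/n}.\qquad\blacksquare$$

## Appendix B. Collision polynomials

Let $h\ge1$ and $0<a\le1/2$. With $T_h$ the Chebyshev polynomial, put $q(y)=T_h\big(\frac{1+a-2y}{1-a}\big)$. Then $|q|\le1$ on $[a,1]$. On $[0,a]$ we have $q(y)=\cosh\big(2h\operatorname{arsinh}\sqrt{(a-y)/(1-a)}\big)$. Since $\frac78z\le\operatorname{arsinh}z\le z$ on $[0,1]$,
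$$\cosh\big(\tfrac74h\sqrt{a-y}\big)\le q(y)\le\exp\big(2h\sqrt{2(a-y)}\big)\qquad(0\le y\le a). \tag{4}$$

For $v\in[0,1]^s$ with $\sum_i v_i\le1$, write $v^S=\prod_{i\in S}v_i$ and $v(S)=\sum_{i\in S}v_i$. Define
$$H(v)=m!\sum_{|S|=m}v^S\,q(v(S)),$$
a polynomial of degree at most $m+h$. We will use the elementary bounds
$$m!\sum_{|S|=m}w^S\le\Big(\sum_iw_i\Big)^m\quad(w\ge0),\qquad\frac{(s)_m}{s^m}\ge e^{-m^2/s}\quad(m\le s/2). \tag{5}$$

**Lemma 1.** *If $h=m$, then $|H(v)|\le1+\big(e^{4a}\sqrt{a/m}\,\sum_i\sqrt{v_i}\big)^m$.*

*Proof.* By (5), the terms with $v(S)\ge a$ contribute at most $1$. Suppose that $v(S)=a(1-z)$ with $0<z\le1$. The AM–GM inequality and (4) give
$$\sqrt{v^S}\,q(v(S))\le(a/m)^{m/2}\exp\big(m(-z/2+2\sqrt{2az})\big)\le(a/m)^{m/2}e^{4am}.$$
Multiply by $m!\sqrt{v^S}$, sum over $S$, and apply (5) with $w_i=\sqrt{v_i}$. ∎

For $u,t\in\Delta$, let $\rho(u,t)=\sum_i\sqrt{u_it_i}$.

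**Lemma 2.** *Let $0<\eta\le1$, $s\ge16m/\eta$ and $u\in\Gamma_s$. There is $p_u\in\mathcal P_{2m}$ such that*
$$p_u(u)\ge\tfrac12\exp\sqrt{\eta m^3/s},\qquad|p_u(t)|\le2\ \text{ whenever }\rho(u,t)\le e^{-\eta}.$$

*Proof.* Define a linear map $t\mapsto v(t)\in\mathbb R^s$ by listing the number $t_i/(su_i)$ exactly $su_i$ times, for each $i$ with $u_i>0$. Then $\sum_jv_j\le1$ and $\sum_j\sqrt{v_j}=\sqrt s\,\rho(u,t)$.

Take $h=m$ and $a=(1+\eta)m/s\le\eta/8$, and put $p_u(t)=H(v(t))$. Lemma 1 gives $|p_u(t)|\le1+(e^\eta\rho(u,t))^m$.

All coordinates of $v(u)$ equal $1/s$. By (4) and (5),
$$p_u(u)\ge\tfrac12\exp\big(\tfrac74m\sqrt{\eta m/s}-m^2/s\big).$$
It remains to note that $m/s\le\frac14\sqrt{\eta m/s}$. ∎

**Lemma 3.** *Let $T$ be a uniformly random $s$-subset of $\{1,\dots,M\}$, and put $Y_T(t)=\sum_{i\in T}\min\{1,st_i\}$. For $t\in\Delta$ and $\gamma>0$,*
$$\Pr(Y_T(t)\ge\gamma s)\le\big(es/(\gamma M)\big)^{\gamma s}.$$

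*Proof.* The summands lie in $[0,1]$, and $\mathbb EY_T\le s^2/M$. The Chernoff bound $\Pr(Y\ge y)\le(e\,\mathbb EY/y)^y$ also holds for sampling without replacement [12]. ∎

We fix a smooth function $\chi:\mathbb R\to\mathbb R$ with $\chi(y)=0$ for $|y|\le2$, $\chi(y)=y$ for $|y|\ge3$, and $|\chi(y)-y|\le3$ everywhere.

## Appendix C. Proof of Theorem 1

**Upper bound.** Take $n=4k$. Then $K_{D,n}\le\cosh(\log K)\le K-1$, because $K\ge3$. Now apply (2) and (1).

For the lower bound, write $N=N(M,D,K)$ and put
$$m=\lfloor D/2\rfloor,\qquad k'=m^3/\log^2(8K).$$
Since $m\ge D/3$ and $\log(8K)\le3\log K$, we have $k'\le k\le4m+243k'$. We need three facts.

**(a)** *$N\ge|\Gamma_D|$.*

Draw $x$ uniformly from a ball in $\mathcal P_D$. Since $E_D(x)=0$, success means exact recovery. Given the method's randomness and fewer than $\dim\mathcal P_D$ observations, $x$ is almost surely uniform on a slice of positive dimension. So success has probability zero.

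**(b)** *$N(M,D,K)$ is nondecreasing in $M$.*

A target on the face spanned by $e_1,\dots,e_{M_0}$ extends to $\Delta$ by adding the other coordinates to the first. This linear substitution does not increase $E_D$. Fit the extension and restrict the output to the face.

**(c)** *Let $0<\eta\le1$ and $16m/\eta\le s\le\eta k'$. Let $u$ be a random point of $\Gamma_s$ with $\Pr(\rho(u,t)>e^{-\eta})\le\delta$ for every $t\in\Delta$. Then $N\ge1/(3\delta)$.*

Put $g_u=\chi\circ p_u$. By Lemma 2, we have $E_D(g_u)\le3$ and $g_u(u)\ge4K$, and $g_u(t)=0$ whenever $\rho(u,t)\le e^{-\eta}$. On the target $0$, the method returns $0$ with probability at least $2/3$, and its queries are independent of $u$. Except with probability at most $N\delta$, the function $g_u$ vanishes at all these queries. The run on $g_u$ with the same randomness is then identical, and the output $0$ is a failure. Hence $2/3-N\delta\le1/3$.

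Now let $B=36^8$. If $k'<16Bm$, then $k\le CD$, and (a) and (1) finish the proof. Assume therefore that $k'\ge16Bm$, so that $k\le244k'$.

**Case 1: $M\le k'/B$.** Put
$$W=\max\{M,16m\}\le k'/B,\qquad s=\lfloor\sqrt{Wk'}\rfloor,\qquad\eta=W/s\le2\sqrt{W/k'}.$$
These values satisfy the numerical conditions of (c). Draw $\xi$ uniformly from $\Delta$ and round it to $u\in\Gamma_s$ with $\|u-\xi\|_1\le M/s\le\eta$. By Cauchy–Schwarz, $\|u-t\|_1\le2\sqrt{1-\rho(u,t)^2}$. So $\rho(u,t)>e^{-\eta}$ implies $\|\xi-t\|_1\le4\sqrt\eta$.

The $\ell_1$-ball of radius $r$ in the hyperplane $\sum_i y_i=0$ is $\frac r2(\Delta-\Delta)$. By [17], $\operatorname{vol}(\Delta-\Delta)\le4^{M-1}\operatorname{vol}\Delta$. Thus (c) applies with $\delta=(8\sqrt\eta)^{M-1}$ and gives
$$N\ge\big((k'/W)^{1/4}/36\big)^{M-1}\ge(k'/W)^{(M-1)/8}. \tag{6}$$
By (a), also $N\ge(1+D/M)^{M-1}\ge(W/(8M))^{M-1}$. Together these give $N^9\ge(k'/(8M))^{M-1}$. Since $k'/M\ge B$,
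$$|\Gamma_k|\le\big(e(1+488k'/M)\big)^{M-1}\le(k'/(8M))^{2(M-1)}\le N^{18}.$$

**Case 2: $k'/B<M\le Bk'$.** Apply (6) with $M_0=\lfloor k'/B\rfloor\ge16$ objectives, and then (b). This gives $N\ge e^{ck'}$. On the other hand, $|\Gamma_k|\le2^{M+k}\le e^{Ck'}$.

**Case 3: $M>Bk'$.** Take $\eta=1$ and $s=\lfloor k'\rfloor$. Let $u$ be the barycenter of the face indexed by a random $s$-subset $T$. Writing $st_i=\min\{1,st_i\}\max\{1,st_i\}$ and applying Cauchy–Schwarz gives $\rho(u,t)^2\le2Y_T(t)/s$. So $\rho(u,t)>1/e$ implies $Y_T(t)>s/15$. By Lemma 3 and (c),
$$N\ge\tfrac13\big(M/(41s)\big)^{s/15}\ge(M/s)^{s/60}.$$
Finally, $|\Gamma_k|\le(e(1+M/k))^k\le(M/s)^{2k}$ and $k\le488s$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Upper bound

Every point lies in a small simplex whose lattice is part of $\Gamma_n$. On that simplex, a polynomial is close to one of much lower degree. Put
$$r=\min\big\{n,\ \max\{M,\lceil e^6D^2/n\rceil\}\big\}.$$
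Then $r\le C\max\{\min\{M,n\},D^2/n\}$, so $(D^6r/n^3)^{1/4}\le C\Phi$. If $r=n$, the claim follows from $\Lambda\le K_{D,n}$. Assume that $r<n$, and put
$$\mu=r/n,\qquad J=\lceil e^3D\sqrt\mu\rceil.$$
Since $r\ge e^6D^2/n$, we have $J\le r$.

Let $p\in\mathcal P_D$ satisfy $\|p\|_{\Gamma_n}\le1$, and let $t\in\Delta$. Because $\sum_i\lfloor nt_i\rfloor>n-M\ge n-r$, there is $d\in\mathbb N^M_{n-r}$ with $d\le nt$. Put $v=d/(n-r)$. The map $y\mapsto v+\mu(y-v)$ takes $\Gamma_r$ into $\Gamma_n$, and it takes $y_0=(nt-d)/r\in\Delta$ to $t$.

Expand
$$p(v+\tau(y-v))=\sum_j\tau^jp_j(y),\qquad p_j\in\mathcal P_j.$$
V. Markov's inequality [4] says that a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ has $j$-th derivative bounded there by $T_D^{(j)}(1)\le D^{2j}/(2j-1)!!$. Applying it for $\tau\in[0,1]$ gives, for $y\in\Delta$ and $j>J$,
$$\mu^j|p_j(y)|\le\frac{(2D\sqrt\mu)^{2j}}{(2j)!}\|p\|_\Delta\le\Big(\frac{eD\sqrt\mu}{j}\Big)^{2j}\|p\|_\Delta\le e^{-4j}\|p\|_\Delta .$$
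So $\sum_{j\le J}\mu^jp_j(y)$ differs from $p(v+\mu(y-v))$ by at most $e^{-4J}\|p\|_\Delta$. Apply Theorem 2 to this truncation, with degree $J$ and order $r$. Since $K_{J,r}\le e^{2J}$,
$$|p(t)|\le K_{J,r}\big(1+e^{-4J}\|p\|_\Delta\big)+e^{-4J}\|p\|_\Delta\le K_{J,r}+\tfrac12\|p\|_\Delta .$$
Hence $\Lambda\le2K_{J,r}$. The claim follows because $\sqrt{J^3/r}\le C+C(D^6r/n^3)^{1/4}$.

### D.2 Lower bound

For an integer $l\ge1$, let $\psi_l(y)=\sin^2(l\arcsin\sqrt y)$. This is a polynomial of degree $l$ that vanishes at $0$ and maps $[0,1]$ into $[0,1]$.

**The first term.** We move zeros onto the grid, as in the univariate theory [8, 2]. Let $m=\lfloor D^2/(4\pi^2n)\rfloor<D/2$. For $1\le j\le m$, the points $z_j=\sin^2(\pi j/D)\le j/(4n)$ are distinct zeros of $\psi_D$. Therefore
$$p(t)=\psi_D(t_1)\prod_{j=1}^m\frac{t_1-j/n}{t_1-z_j}$$
lies in $\mathcal P_D$. It vanishes for $t_1=0,1/n,\dots,m/n$, and $|p|\le1$ for $t_1>m/n$. At $t_1=\sin^2(\pi/(2D))$, we have $\psi_D=1$ and each quotient is at least $4$. Thus
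$$\Lambda\ge4^{\lfloor D^2/(4\pi^2n)\rfloor}. \tag{7}$$

**The second term.** Put $s=\min\{M,n\}-1$ and $\Psi=(D^6s/n^3)^{1/4}$. If $\Psi\le3\max\{1,D^2/n\}$, then (7) proves the claim. Otherwise $\Phi\le C\Psi$, $D^2s/n\ge81$ and $s\ge81D^2/n$. Now set
$$l=\lceil\pi\sqrt{n/s}\rceil,\qquad m=\lfloor D/(2l)\rfloor,\qquad h=\lfloor D/2\rfloor,\qquad a=m/n.$$
Since $l\le(\pi+1)\sqrt{n/s}$, we have $D/(2l)>1$ and
$$\tfrac1{17}D\sqrt{s/n}\le m\le\tfrac1{2\pi}D\sqrt{s/n}\le s/2 .$$
With $y=t_1+\dots+t_s$, define
$$p(t)=\big(\psi_l(y)/y\big)^m\,H(t_1,\dots,t_s).$$
Its degree is at most $ml+h\le D$. On $\Gamma_n$, the condition $t^S\ne0$ forces $t(S)\ge m/n=a$. By (5), $|p|\le\psi_l(y)^m\le1$ there.

Let $y_*=\sin^2(\pi/(2l))\le s/(4n)$. Evaluate $p$ at $t_1=\dots=t_s=y_*/s$ and $t_{s+1}=1-y_*$. At this point $\psi_l(y_*)=1$, and every $t(S)$ is at most $a/4$. By (4) and (5),
$$p(t)\ge\tfrac12\exp\big(h\sqrt a-m^2/s\big)\ge\tfrac12\exp(\Psi/13-\Psi/39)\ge\tfrac12e^{\Psi/20}.\qquad\blacksquare$$

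## Appendix E. Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Take $H$ with $s=M$, $h=m=\lfloor D/2\rfloor$ and $a=m/(4n)\le1/8$. Put $\lambda=\sqrt{m^3/n}\ge\frac16\sqrt{D^3/n}$. On $\Delta^{(n-1)}$ we have $\sum_i\sqrt{t_i}\le\sqrt n$. So Lemma 1 gives $|H|\le1+(\sqrt e/2)^m\le2$ there.

For $t$ uniform on $\Delta$, the Dirichlet integral gives
$$\mathbb EH(t)=\prod_{j<m}\frac{M-j}{M+j}\cdot\mathbb E\,q(Y),\qquad Y\sim\operatorname{Beta}(2m,M-m).$$
The product is at least $e^{-2m^2/M}\ge e^{-\lambda/16}$. Also $\mathbb EY\le2m/M\le a/4$, so $\Pr(Y\le a/2)\ge1/2$. By (4), $q\ge\cosh(\lambda/2)$ on $[0,a/2]$, while $q\ge-1$ on $[0,1]$. Hence
$$\mathbb EH(t)\ge e^{-\lambda/16}\sinh^2(\lambda/4).$$

The two targets $x_\pm=\pm\frac\varepsilon3\,\chi\circ H$ satisfy $E_D(x_\pm)\le\varepsilon$ and vanish on the skeleton. The output of the method thus has the same law under both. By the parallelogram identity, one of the two risks is at least $\mathbb E_t\,x_+(t)^2$. For that target,
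$$\sqrt R\ge\mathbb E_t\,x_+(t)\ge\varepsilon\big(\tfrac13e^{-\lambda/16}\sinh^2(\lambda/4)-1\big).$$
This implies the claim for $\lambda\ge1$. For $\lambda<1$ the claim is trivial when $c$ is small. ∎

**Proof of Proposition 1.** Let $\zeta$ be smooth, compactly supported, and equal to $1$ near $\Delta\times[-1,1]$. For $(y,z)\in\mathbb R^M\times\mathbb R$, put
$$f_i(y,z)=\tfrac12\|y-e_i\|^2+\tfrac12z^2+\zeta(y,z)\big(\tfrac12\varepsilon^2g(y)^2-\varepsilon zg(y)\big).$$
The last term has $C^2$-norm $O(\varepsilon)$, which gives the Hessian bounds. Near $(t,\varepsilon g(t))$, the sum $\sum_it_if_i$ equals $\frac12\|y-t\|^2+\frac12(z-\varepsilon g(y))^2$ plus a constant. That point is stationary, so it is the minimizer. ∎

## Appendix F. Proof of Theorem 5

Write $A(t)=\sum_it_iA_i$ and $\beta(t)=\sum_it_i\beta_i$. Then $x^*(t)=A(t)^{-1}\beta(t)$ and $\|x^*\|_\Delta\le1$.

### F.1 Upper bound

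We apply the generalized jackknife [18] to Bernstein operators; see [7, 15] for recent work on such bias reduction. The dependence on $\kappa$ comes from the next lemma. Its proof uses the standard splitting of a multiplication operator into creation, annihilation and conservation parts.

**Lemma 4.** *Let $X_1,\dots,X_n$ be independent symmetric random matrices with $\mathbb EX_l=0$, $\|X_l\|\le\kappa$ and $\mathbb EX_l^2\preceq\kappa I$. Put $Z=\frac1n\sum_lX_l$. For every fixed vector $v$ and every $J\ge1$,*
$$\big(\mathbb E\|Z^Jv\|^2\big)^{1/2}\le\big(2\sqrt{\kappa J/n}+\kappa J/n\big)^J\|v\|.$$

*Proof.* We work in the $L^2$ space of random vectors. Let $V_j$ be the span of those that depend on at most $j$ of the matrices. Let $P_l$ average over $X_l$, and put $Q_l=I-P_l$. The Hoeffding decomposition gives $\sum_l\|Q_lg\|^2\le J\|g\|^2$ for $g\in V_J$. Moreover, $P_lX_lP_l=0$ and $\|X_lP_lg\|\le\sqrt\kappa\|g\|$. Therefore
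$$|\langle g',X_lg\rangle|\le\sqrt\kappa\,\|Q_lg'\|\|g\|+\sqrt\kappa\,\|g'\|\|Q_lg\|+\kappa\|Q_lg'\|\|Q_lg\|.$$
For $g,g'\in V_J$, summation and Cauchy–Schwarz give
$$|\langle g',Zg\rangle|\le\big(2\sqrt{\kappa J/n}+\kappa J/n\big)\|g'\|\|g\|.$$
Since $ZV_j\subset V_{j+1}$, we may take $g=Z^jv$ and $g'=Zg$ for $j=0,\dots,J-1$. ∎

Fix $t$. Put $A=A(t)$ and $Z(w)=A^{-1/2}A(w)A^{-1/2}-I$. The finite Neumann series gives
$$x^*(w)=P(w)+A^{-1/2}(-Z(w))^JA^{1/2}x^*(w),\qquad P(w)=A^{-1/2}\sum_{j<J}(-Z(w))^jA^{-1/2}\beta(w).$$
Here $P$ has degree at most $J$, and $P(t)=x^*(t)$.

Let $w$ be the empirical distribution of $n$ independent indices drawn from $t$, so that $B_nx^*(t)=\mathbb E\,x^*(w)$. The matrices $A^{-1/2}A_iA^{-1/2}$ lie between $0$ and $\kappa I$ and have mean $I$. So Lemma 4 applies to $Z(w)$. Pairing the remainder with a unit vector and using $\|A^{1/2}x^*(w)\|\le\sqrt\kappa$, we obtain
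$$\|B_nx^*(t)-B_nP(t)\|\le\sqrt\kappa\,\big(2\sqrt{\kappa J/n}+\kappa J/n\big)^J. \tag{8}$$

By the multinomial moment formula, $B_nP(t)$ is a polynomial in $1/n$ of degree at most $J-1$, with constant term $P(t)$. Lagrange interpolation gives, for every integer $n_0\ge1$,
$$P(t)=\sum_{j=1}^Jc_jB_{jn_0}P(t),\qquad c_j=\frac{(-1)^{J-j}j^J}{j!\,(J-j)!}.$$
These coefficients satisfy $\sum_j|c_j|(J/j)^J\le(2J)^J/J!\le6^J$.

Let $\hat x$ be the result of applying $\sum_jc_jB_{jn_0}$ to the solver's answers. For $n_0\ge\kappa$ and $n=jn_0$, the bracket in (8) is at most $3(J/j)\sqrt{\kappa/n_0}$. Thus
$$\|x^*-\hat x\|_\Delta\le\sqrt\kappa\,\big(18\sqrt{\kappa/n_0}\big)^J+6^J\varepsilon^2 .$$
Take $n_0=\lceil18^2\,6^8\kappa\rceil$ and $J=\lceil\log(1/\varepsilon)/(2\log6)\rceil$. The error is at most $\sqrt\kappa\,\varepsilon^2+6\varepsilon^{3/2}\le\varepsilon$. Each sample involves at most $Jn_0\le Ck$ objectives. The number of samples is at most $\binom{M+Jn_0}{Jn_0}\le(M/k)^{Ck}$.

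### F.2 Lower bound

We construct one base problem and many reflected copies that few queries can tell from it. Put
$$J=\lfloor\log(1/(2\varepsilon))/\log42\rfloor\ge1,\qquad s=\lceil\kappa J\rceil,\qquad p=1/\kappa.$$
Then $s$ is comparable to $k$, and $42^{-3J}\le\varepsilon\le42^{-J}/2$.

Let $z_1,\dots,z_M$ be independent Bernoulli$(p)$ variables. Identify $\mathbb R^L$, for $L=2^M$, with the $L^2$ space of functions of $z$. In the base problem, $A_i$ is multiplication by $1+(\kappa-1)z_i$, and $\beta_i$ is the constant function $1$. Then
$$x^*(t)=\int_0^\infty e^{-\tau}\prod_ie^{-\tau(\kappa-1)t_iz_i}\,d\tau .$$
The functions $\phi_S=\prod_{i\in S}\big((p-z_i)/\sqrt{p(1-p)}\big)$ form an orthonormal basis. For $|S|=J$,
$$\langle x^*(t),\phi_S\rangle=(p(1-p))^{J/2}\int_0^\infty e^{-\tau}\prod_{i\in S}\big(1-e^{-\tau(\kappa-1)t_i}\big)\prod_{i\notin S}\mathbb E\,e^{-\tau(\kappa-1)t_iz_i}\,d\tau. \tag{9}$$

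For an $s$-subset $T$, let $\Pi_T$ be the orthogonal projection onto the span of $\{\phi_S:S\subset T,\ |S|=J\}$. The reflection $O_T=I-2\Pi_T$ fixes each $\beta_i$. The problem with matrices $O_TA_iO_T$ is therefore admissible, and its solution map is $O_Tx^*$.

**The problems differ at the barycenter $u_T$ of $T$.** Here $(\kappa-1)/s\ge1/(3J)$. So for $\tau\ge J$ and $S\subset T$, each factor of the first product in (9) is at least $1/4$. The second product is at least $e^{-\tau}$ by Jensen's inequality. The integral is thus at least $\frac12(4e^2)^{-J}$. Since $\binom sJ(p(1-p))^J\ge2^{-J}$,
$$\|x^*(u_T)-O_Tx^*(u_T)\|=2\|\Pi_Tx^*(u_T)\|\ge(4\sqrt2e^2)^{-J}>42^{-J}\ge2\varepsilon. \tag{10}$$

**A fixed query rarely sees the difference.** Put $y_i=\min\{1,st_i\}$. Then $1-e^{-\tau(\kappa-1)t_i}\le y_i\max\{1,\tau/J\}$, and
$$\int_0^\infty e^{-\tau}\max\{1,\tau/J\}^Jd\tau\le1+J!/J^J\le2 .$$
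So (9) is at most $2p^{J/2}y^S$. By (5) and $y_i^2\le y_i$,
$$\|\Pi_Tx^*(t)\|^2\le4p^JY_T(t)^J/J!\le4\big(epY_T(t)/J\big)^J .$$
Define the absolute constant $\gamma$ by $4\sqrt{2e\gamma}=42^{-6}$. Since $ps\le2J$, the condition $Y_T(t)\le\gamma s$ implies
$$\|x^*(t)-O_Tx^*(t)\|\le4(2e\gamma)^{J/2}\le42^{-6J}\le\varepsilon^2 .$$

Let the base solver be exact. Let the solver for problem $T$ return the base answer when $Y_T(t)\le\gamma s$, and its own exact solution otherwise. Both solvers are admissible.

Draw $T$ uniformly, and run a method with $N$ calls on both problems, using the same randomness. By Lemma 3, the two runs differ with probability at most $N(es/(\gamma M))^{\gamma s}$. Both runs succeed with probability at least $1/3$, and by (10) they must then differ. Hence
$$N\ge\tfrac13\big(\gamma M/(es)\big)^{\gamma s}\ge(M/k)^{ck}$$
for $M\ge Ck$. ∎

## References

[1] S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM* 51, 2004.

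[2] B. Adcock, R. Platte and A. Shadrin. Optimal sampling rates for approximating analytic functions from pointwise samples. arXiv:1610.04769.

[3] L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang. Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926.

[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] L. Bos. Bounding the Lebesgue function for Lagrange interpolation in a simplex. *J. Approx. Theory* 38, 1983.

[6] G. Brassard, P. Høyer and A. Tapp. Quantum cryptanalysis of hash and claw-free functions. *LATIN*, 1998.

[7] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[8] D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.

[9] F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111.

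[10] E. de Klerk, M. Laurent and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. arXiv:1311.0173.

[11] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto. Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.* 30, 2020.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[13] B. Kashin, S. Konyagin and V. Temlyakov. Sampling discretization of the uniform norm. *Constr. Approx.* 57, 2023.

[14] K. Kobayashi, N. Hamada, A. Sannai, A. Tanaka, K. Bannai and M. Sugiyama. Bézier simplex fitting: Describing Pareto fronts of simplicial problems with small samples in multi-objective optimization. *AAAI*, 2019.

[15] Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765.

[16] Y. Mizota, N. Hamada and S. Ichiki. All unconstrained strongly convex problems are weakly simplicial. arXiv:2106.12704.

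[17] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.

[18] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 1971.

[19] A. A. Sherstov and J. Thaler. Vanishing-error approximate degree and QMA complexity. arXiv:1909.07498.

[20] D. D. Stancu. Approximation of functions by a new class of linear polynomial operators. *Rev. Roumaine Math. Pures Appl.* 13, 1968.

[21] A. Tanaka, A. Sannai, K. Kobayashi and N. Hamada. Asymptotic risk of Bézier simplex fitting. *AAAI*, 2020; arXiv:1906.06924.

[22] M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.
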